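# Pseudo-True Parameters without Rotation Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a misspecified linear minimum distance model with $k$ moments and $p$ parameters. Andrews, Barnhard, and Carlson (2026) show that an interval around the pseudo-true value, scaled by the root of the population $J$-statistic, covers the true parameter with prior probability $1-\beta$ if the prior on misspecification is rotation-invariant. I ask what survives under other priors, when the prior does not depend on the Jacobian and coverage must hold for every Jacobian. Their critical value allows almost no extension: for $p\ge2$, the direction of misspecification must be uniform up to sign. If $\beta k>p$, however, every prior with a density has a weighting matrix under which the critical value $(\beta k-p)^{-1/2}$ is valid. For $\beta<1/6$ I give a nearly matching lower bound. Under the prior that one randomly chosen moment is wrong, every weighting matrix needs a critical value of at least $(\lfloor\beta k\rfloor-p+1)^{-1/2}$, and no finite value suffices if $\beta k<p$. The lower bound rests on a new plank theorem for real Euclidean space.

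Keywords: Model Misspecification, Pseudo-True Values, Weighting Matrices

JEL Codes: C10, C11, C52

## 1 Introduction

An over-identified model that is wrong reveals part of its error. The $J$-statistic measures the part that no parameter value can absorb. The remaining part moves the estimand away from the quantity of economic interest and leaves no trace in the data. A researcher who reads a good fit as evidence of small bias must therefore believe that the two parts are related.

Andrews, Barnhard, and Carlson (2026, henceforth ABC) give one such belief a precise form. In a population minimum distance problem, they study priors under which the weighted vector of moment violations is rotation-invariant. They show that a $t$-interval around the pseudo-true value then has exact ex-ante coverage for the true value, however large the violations are. Rotation invariance is demanding. It excludes a researcher who expects most instruments to be valid, one who can sign some of the violations, and one who regards them as independent and heavy-tailed.

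This paper determines how far the assumption can be relaxed. There are $k$ moments and $p<k$ parameters, and the nominal coverage is $1-\beta$. The intervals have half-width $c\,\sigma_v\sqrt J$, where $\sigma_v$ is a scale factor computed from the objective function and $c$ is a critical value. The prior does not depend on the Jacobian of the moments. As in ABC, one weighting matrix and one critical value must deliver coverage for every Jacobian and every linear target. I obtain three results.

First, ABC's critical value leaves essentially no room. If $p\ge2$, it is valid only when the direction of misspecification is uniform up to sign. The same is true for $p=1$ outside a countable set of levels.

Second, a larger critical value removes the need for symmetry. If $\beta k>p$, then every prior under which the violations have a density admits a weighting matrix for which
$$c^*=\frac1{\sqrt{\beta k-p}}$$
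is valid. The prior need not be symmetric, centered, or unimodal, and it need not have moments. The matrix is the inverse of Tyler's (1987) scatter matrix for the prior. At the 95% level, with $p$ fixed and $k$ large, the interval is about $2.28$ times as long as ABC's.

Third, neither $c^*$ nor the requirement $\beta k>p$ can be materially improved. For $\beta<1/2$, no procedure whose width is bounded by a smaller multiple of $\sigma_v\sqrt J$ covers under all priors that share a Tyler matrix. For $\beta<1/6$, it also helps little to know the prior and tailor the weights to it. If one randomly chosen moment is wrong, every weighting matrix requires $\beta k\ge p$ and
$$c\ge\frac1{\sqrt{\lfloor\beta k\rfloor-p+1}}.$$
A slightly weaker bound holds for priors with smooth, independent, identically distributed violations.

The bound over all weighting matrices is the main technical contribution. It follows from a geometric fact: given $n$ unit vectors in a real Euclidean space and $j\le\lceil 3n/16\rceil$, some unit vector has inner product at least $1/\sqrt j$, in absolute value, with $j$ of them. The constant is the best possible. Ball (2001) proved the corresponding statement for $j=n$ over the complex numbers. Over the reals the best constant for $j=n$ is only $\sin(\pi/2n)$ (Jiang and Polyanskii, 2017; Ortega-Moreno, 2021). To my knowledge it was not known that Ball's constant returns when $j$ is a small enough fixed fraction of $n$.

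Other approaches to misspecification, such as Conley, Hansen, and Rossi (2012) and Armstrong and Kolesár (2021), use information about its magnitude. Armstrong, Kolesár, and Plagborg-Møller (2022) obtain average coverage from moment restrictions on a prior, including its scale. The upper bound here is in their spirit, but restricts only moments of the direction. Exactness of the $t$-test under spherical errors is classical (King, 1980). Efron (1969) and Ibragimov and Müller (2010) study its validity under weaker symmetry in the location model, which corresponds to one particular Jacobian.

Section 2 describes the setting. Sections 3, 4, and 5 present the three results in turn, and Section 6 concludes. Proofs follow the references.

## 2 Setting

### 2.1 Minimum Distance Model

The researcher observes population quantities $Y\in\mathbb R^k$ and $X\in\mathbb R^{k\times p}$, where $X$ has rank $p<k$. The true parameter $\theta$ satisfies
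$$Y=X\theta+\eta,$$
and $\eta$ collects the violations of the moment conditions. For a positive definite weighting matrix $W$, let $Q_W(\vartheta)=(Y-X\vartheta)'W(Y-X\vartheta)$. Its minimizer $\theta_W$ is the pseudo-true value, and its minimum $J$ is the population $J$-statistic. For a target $v'\theta$ with $v\ne0$ and a critical value $0<c<\infty$, define
$$CI_c=\left[v'\theta_W\pm c\,\sigma_v\sqrt J\right],\qquad \sigma_v^2=v'(X'WX)^{-1}v .$$
ABC use $c_t=t^*_{k-p,1-\beta/2}/\sqrt{k-p}$, where the numerator is the $1-\beta/2$ quantile of the $t_{k-p}$ distribution.

**Example: Linear IV.** Let $y_i=x_i\theta+z_i'\gamma+\varepsilon_i$, with $E[z_i\varepsilon_i]=0$ and $\Omega=E[z_iz_i']$ nonsingular. The model sets the direct effects $\gamma\in\mathbb R^k$ of the instruments to zero. Here $Y=E[z_iy_i]$, $X=E[z_ix_i]$, and $\eta=\Omega\gamma$. $\triangle$

### 2.2 Priors and Coverage

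A prior $\pi$ is a distribution for $(\theta,\eta)$ under which $\eta\ne0$ almost surely. The same prior applies whatever the value of $X$, in the spirit of ABC's Assumption 2(ii). Fix $\beta\in(0,1)$. I call the pair $(W,c)$ *valid under $\pi$* if
$$\Pr\nolimits_\pi\{v'\theta\in CI_c\}\ge1-\beta\quad\text{for every $X$ of rank $p$ and every }v\ne0 .$$
ABC's Proposition 5 shows that $(W,c_t)$ is valid when $W^{1/2}\eta$ is rotation-invariant.

Coverage has a simple geometric description. Write $|\cdot|$ for the Euclidean norm and $\Pi_V$ for the orthogonal projection onto a subspace $V$. Let $L$ be the column space of $W^{1/2}X$, and set
$$u=\frac{W^{1/2}\eta}{|W^{1/2}\eta|},\qquad e=\frac{W^{1/2}X(X'WX)^{-1}v}{\sigma_v}.$$
Then $u$ is the direction of misspecification and $e$ is a unit vector in $L$. Since $v'(\theta_W-\theta)=\sigma_v|W^{1/2}\eta|\,e'u$ and $\sqrt J=|W^{1/2}\eta|\operatorname{dist}(u,L)$, the interval misses $v'\theta$ exactly when
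$$|e'u|>c\,\operatorname{dist}(u,L).\tag{1}$$
Every $p$-dimensional subspace $L$ and unit vector $e\in L$ arise from some $X$ and $v$. Validity thus means that (1) has probability at most $\beta$ for every such pair $(L,e)$.

## 3 The $t$ Critical Value Requires Uniform Directions

One might hope that ABC's interval is conservative for a broad class of priors, as the $t$-test is in some location problems. The first result rules this out.

**Proposition 1.** *Fix $W$ and let $p\ge2$. Then $(W,c_t)$ is valid under $\pi$ if and only if $u$, multiplied by an independent fair sign, is uniform on the unit sphere. For $p=1$ the same holds for all $\beta$ outside a countable set that depends only on $k$.*

For any prior, coverage averaged over uniform rotations of $(L,e)$ equals $1-\beta$. This is the known validity of the $t$-test under a randomly rotated design (see Xia et al., 2026). Over-coverage at some Jacobians must therefore be offset by under-coverage at others. The proof shows that exact coverage at almost all Jacobians, at a single level, determines the distribution of $\pm u$.

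For $p=1$ this is the classical problem of recovering a measure from its values on caps of one radius (Ungar, 1954; Schneider, 1969), and exceptional levels do occur. With $k=2$ and $\beta=0.05$, a prior that is uniform on twenty equally spaced lines gives a valid interval. Proposition 1 shows that a single nuisance parameter eliminates all such exceptions.

## 4 Weighting Matrices for General Priors

### 4.1 Balanced Weights

Say that $W$ *balances* $\pi$ if
$$E_\pi[uu']=I/k.\tag{2}$$
Rotation invariance implies (2). But (2) consists of finitely many equations, and they can be solved by choosing $W$. The only obstacle is a prior that concentrates on a subspace.

**Assumption 1.** *For every linear subspace $V\subseteq\mathbb R^k$, $\Pr_\pi\{\eta\in V\}\le\dim(V)/k$.*

This assumption is necessary for (2), because balance gives $E_\pi|\Pi_Vu|^2=\dim(V)/k$ for every $V$. Its strict version is sufficient, by a known result.

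**Lemma 1** (Tyler, 1987; for general distributions, Dümbgen, Pauly, and Schweizer, 2015, Section 4). *If the inequality in Assumption 1 is strict whenever $0<\dim V<k$, then some positive definite $W$ balances $\pi$, and this $W$ is unique up to scale.*

The lemma applies whenever $\eta$ has a density. Condition (2) is Tyler's equation $W^{-1}=kE_\pi[\eta\eta'/\eta'W\eta]$. In computer science it is called radial isotropy (Forster, 2002; Hardt and Moitra, 2013).

**Example: Linear IV (Continued).** Suppose the prior for $\gamma$ is unchanged by permutations and sign changes of its coordinates. Then $W=\Omega^{-2}$ balances it, since $W^{1/2}\eta=\gamma$. This covers sparse and heavy-tailed direct effects. When $\Omega=I$ the pseudo-true value is the two-stage least squares estimand. $\triangle$

### 4.2 Coverage

**Proposition 2.**

*(i) If $W$ balances $\pi$, then for all $X$, $v$, and $c$,*
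$$\Pr\nolimits_\pi\{v'\theta\notin CI_c\}\le\frac{p+c^{-2}}k .$$

*(ii) Let $\beta k>p$ and $c^*=(\beta k-p)^{-1/2}$. If $\eta$ has a density under $\pi$, then $(W,c^*)$ is valid for the balancing matrix $W$. If $\pi$ satisfies only Assumption 1, then for each $c>c^*$ some $(W,c)$ is valid.*

The balancing matrix does not depend on $X$, $v$, $p$, or $\beta$. It also depends on the prior only through the line spanned by $\eta$. One report therefore serves all readers whose priors share a balancing matrix, whatever they believe about the sign and magnitude of misspecification.

Balance also gives a sense in which pseudo-true values are informative for general priors. For every $X$, it implies $E_\pi[J/Q_W(\theta)]=1-p/k$. With many moments, the researcher expects the $J$-statistic to reveal nearly all of the misspecification.

## 5 Lower Bounds

Proposition 2 comes from Markov's inequality, so one might suspect that it is wasteful. There are two ways to try to improve it: change the interval, or change the weights.

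### 5.1 Other Intervals

**Proposition 3.** *Let $\beta<1/2$, and fix $W$, $X$, $v$, and $c$. Let $C$ map each $Y\in\mathbb R^k$ to a subset of $\mathbb R$ with diameter at most $2c\,\sigma_v\sqrt J$. If $\Pr_\pi\{v'\theta\in C(Y)\}\ge1-\beta$ for every finitely supported prior that $W$ balances, then $\beta k>p$ and $c\ge c^*$.*

The procedure $C$ may have any center, use the whole residual vector, and favor particular parameter values. Thus $c^*$ is exactly the smallest width multiple that serves all priors balanced by $W$, at every Jacobian.

### 5.2 A Plank Theorem

The choice of weights is harder to analyze. Consider the *sparse prior*, under which exactly one coordinate of $\eta$ is nonzero and each coordinate is equally likely to be that one. This prior satisfies Assumption 1. By choosing $W$, the researcher can give the $k$ possible lines of misspecification any nondegenerate configuration of angles. A lower bound must find, for each configuration, a direction close to many of the lines.

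**Proposition 4.** *Let $a_1,\dots,a_n$ be unit vectors in a real Euclidean space, let $q_1,\dots,q_n\ge0$ be weights, and let $j\ge1$ be an integer. There is a unit vector $x$ such that the set*
$$H=\{i:|a_i'x|\ge1/\sqrt j\}$$
*has at least $j$ elements or carries at least $3/16$ of the total weight. In particular, if $j\le\lceil3n/16\rceil$, then $x$ can be chosen so that $H$ has at least $j$ elements.*

Orthonormal vectors show that $1/\sqrt j$ cannot be raised in the last statement. Some restriction on $j/n$ is also needed, since the statement fails for $j=n=3$ and equally spaced lines in the plane.

The proof separates two cases. If every weighting of the $a_i$ has a large principal component, a random direction works. Otherwise the following lemma applies.

**Lemma 2.** *Let $a_1,\dots,a_n$ be unit vectors and $j\ge1$ an integer. Suppose that $\mu_i\ge0$, $\sum_i\mu_i=j$, and $\sum_i\mu_ia_ia_i'\preceq I$. Then there is an $x$ with $|x|^2\le j$ such that $|a_i'x|\le1$ for all $i$, with equality for at least $j$ indices.*

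### 5.3 Other Weighting Matrices

**Proposition 5.** *Let $\beta<1/6$.*

*(i) If any pair $(W,c)$ is valid under the sparse prior, then $\beta k\ge p$ and*
$$c\ge(\lfloor\beta k\rfloor-p+1)^{-1/2}.$$

*(ii) Suppose that $\beta k<p$, or that $c^2(\beta k-p+1)<1-6\beta$. Then there is a prior under which $(W,c)$ is invalid for every $W$, and under which the coordinates of $\eta$ are independent with a common smooth, positive, symmetric, unimodal density that has all moments.*

Let $c_{\min}$ be the infimum of the critical values $c$ such that every prior satisfying Assumption 1 has a valid pair $(W,c)$. For $p/k<\beta<1/6$, Propositions 2 and 5 give
$$\frac1{\sqrt{\lfloor\beta k\rfloor-p+1}}\le c_{\min}\le\frac1{\sqrt{\beta k-p}} .$$
The two sides differ only by rounding. Their ratio tends to one as $\beta k-p\to\infty$, and also as $\beta k$ rises to an integer. Part (ii) shows that neither the threshold $p/\beta$ nor the order of the critical value is an artifact of the sparse prior's singularity.

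**Example: Linear IV (Continued).** For $p=1$ and $\beta=0.05$ the critical values are as follows.

| $k$ | ABC's $c_t$ | Lower bound on $c_{\min}$ | $c^*$ |
|---|---|---|---|
| 25 | 0.421 | 1.000 | 2.000 |
| 50 | 0.287 | 0.707 | 0.816 |
| 100 | 0.199 | 0.447 | 0.500 |
| 500 | 0.088 | 0.200 | 0.204 |

To see the mechanism, take $k=100$, $\Omega=W=I$, and one invalid instrument chosen at random. Suppose 26 instruments have equal first stages and the rest are irrelevant. When the invalid instrument is relevant, the pseudo-true value is off by $0.2\,\sigma_v\sqrt J$. ABC's 95% interval therefore covers with probability $0.74$. By Proposition 2(i), its coverage is at least $0.738$ under every balanced prior. $\triangle$

## 6 Conclusion

The fit of a misspecified model can bound its bias without any symmetry in the researcher's beliefs. For a prior with a density, it suffices to weight the moments so that the direction of misspecification is isotropic, and to have more than $p/\beta$ moments. At conventional levels this requirement is real. With fewer than $p/\beta$ moments, no $J$-scaled interval of the form $CI_c$ works for all such priors, however the weights are chosen. In small models the guarantee must therefore come from a shape restriction like the one ABC impose.

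Three gaps remain. I do not determine $c_{\min}$ within the rounding interval, or whether it is finite when $\beta k=p$. For priors with densities, the lower bound over weighting matrices loses a further factor of about $\sqrt{1-6\beta}$. Finally, Proposition 5 does not cover a researcher who tunes the weights or the critical value to the realized Jacobian.

## 7 Proofs

**Proof of Proposition 1.** Let $\nu$ be the law of $u$ times a fair sign, and let $\omega$ be the uniform law on the sphere. Put $t=c_t/\sqrt{1+c_t^2}\in(0,1)$. Let $G=\operatorname{span}(e)\oplus L^\perp$, which has dimension $r=k-p+1\ge2$. The indicator of (1) is the even function
$$\phi_{G,e}(u)=1\{|e'u|>t|\Pi_Gu|\},$$
and every $r$-dimensional $G$ and unit $e\in G$ arise in this way. By the definition of the $t$ distribution, $\int\phi_{G,e}\,d\omega=\beta$. This proves sufficiency.

For necessity, suppose $(W,c_t)$ is valid. For $f\in L^2(\omega)$ and orthogonal $O$, let $Tf(O)=\int f(Ou)\,d\nu(u)$. Under Haar measure, $Ou$ has law $\omega$ for each $u$. Hence $T$ is a contraction into $L^2$ of Haar measure, and $Tf$ has mean $\int f\,d\omega$. Let
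$$\mathcal V=\{f:Tf\text{ is almost everywhere constant}\}.$$
This is a closed subspace that contains the constants and is invariant under the orthogonal group. Validity gives $T\phi_{G,e}\le\beta$ everywhere, while its mean is $\beta$. So $\phi_{G,e}\in\mathcal V$.

The spaces $\mathcal H_\ell$ of spherical harmonics of degree $\ell$ are irreducible and pairwise inequivalent under the orthogonal group, and they span $L^2(\omega)$. Each is therefore contained in $\mathcal V$ or orthogonal to it. If $\ell\ge1$ and $f\in\mathcal H_\ell\subseteq\mathcal V$, then $Tf$ is continuous and has mean zero, so $\int f\,d\nu=Tf(I)=0$. For odd $\ell$ this integral vanishes by symmetry. It thus suffices to show that $\mathcal V$ is not orthogonal to $\mathcal H_\ell$ for any even $\ell\ge2$. Then $\nu$ and $\omega$ agree on polynomials, and so are equal.

*The case $p\ge2$.* Let $G$ be spanned by the first $r<k$ coordinates. For $e$ uniform on the unit sphere of $G$ and a unit vector $w\in G$, symmetry gives
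$$E\left[ee'1\{|e'w|>t\}\right]=a\Pi_G+b\,ww',$$
with $a$ and $b$ independent of $w$. We have $b>0$, because conditioning on $|e'w|>t$ raises the mean of $(e'w)^2$ above $1/r$. Averaging $e_1^2\phi_{G,e}$ over $e$ therefore shows that $\mathcal V$ contains
$$\psi(u)=\frac{u_1^2}{u_1^2+\dots+u_r^2}.$$
Let $f(z)=\operatorname{Re}(z_1+iz_k)^\ell$, which belongs to $\mathcal H_\ell$. For $Z\sim N(0,I_k)$, homogeneity shows that $\int\psi f\,d\omega$ is a positive multiple of $E[\psi(Z)f(Z)]$. With $S^2=Z_2^2+\dots+Z_r^2$,
$$\psi(Z)=1-\int_0^\infty S^2\exp(-sS^2)\exp(-sZ_1^2)\,ds .$$
Now $Ef(Z)=0$, and $S$ is independent of $(Z_1,Z_k)$. Weighting by $\exp(-sZ_1^2)$ changes the variance of $Z_1$ to $1/(1+2s)$, so the Gaussian moment formula gives
$$E[\exp(-sZ_1^2)f(Z)]=\frac{(\ell-1)!!}{\sqrt{1+2s}}\left(\frac{-2s}{1+2s}\right)^{\ell/2}.$$
This is nonzero and has the same sign for all $s>0$. Hence $\int\psi f\,d\omega\ne0$.

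*The case $p=1$.* Now $\mathcal V$ contains $1\{|u_1|>t\}$. The space $\mathcal H_\ell$ contains $P_\ell(u_1)$ for an even polynomial $P_\ell$ of degree $\ell$. The inner product of these two functions is a positive multiple of
$$\int_t^1P_\ell(s)(1-s^2)^{(k-3)/2}\,ds.$$
By Rolle's theorem this vanishes for only finitely many $t$. Taking the union over $\ell$ excludes countably many values of $t$, and hence of $\beta$. $\square$

**Proof of Proposition 2.** Since $\operatorname{dist}(u,L)^2=1-|\Pi_Lu|^2$, event (1) is the event
$$|\Pi_Lu|^2+c^{-2}(e'u)^2>1.$$
Under (2) the left side has mean $(p+c^{-2})/k$. Markov's inequality gives (i), and Lemma 1 then gives the first claim in (ii).

For the second claim, mix $\pi$ with a standard normal prior, giving the latter weight $\epsilon\in(0,1)$. The mixture satisfies the hypothesis of Lemma 1. With its balancing matrix, part (i) shows that (1) has probability at most $(p+c^{-2})/(k(1-\epsilon))$ under $\pi$. For $c>c^*$ and small $\epsilon$, this is below $\beta$. $\square$

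**Proof of Proposition 3.** Multiplying $Y$, $X$, and $\eta$ by $W^{1/2}$, we may take $W=I$. Suppose $\beta k<p+c^{-2}$. I construct a balanced prior under which $C$ misses with probability above $\beta$.

*Step 1.* Call $\theta$ *safe* for a vector $w$ if $v'\theta\in C(X\theta+tw)$ for all $t\ne0$. Call $(f,r)$ a *hard pair* if $f\in L$, $r\in L^\perp$, and $|e'f|>c|r|$. I claim that for any finite list of hard pairs there is a $\theta_0$ that, for each pair, is unsafe for at least one of $f+r$ and $f-r$.

Take a hard pair and write $f=Xb$, so that $v'b=\sigma_ve'f$. Suppose $t\ne0$, and suppose $\theta$ and $\theta+2tb$ are both safe for both vectors $f\pm r$. At the data point
$$Y=X\theta+t(f+r)=X(\theta+2tb)-t(f-r),$$
we have $\sqrt J=|t||r|$. Yet $C(Y)$ contains two points at distance $2|t|\sigma_v|e'f|>2c\,\sigma_v\sqrt J$, a contradiction. So each line parallel to $b$ contains at most one point that is safe for both vectors.

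Given $A$ hard pairs with associated vectors $b_1,\dots,b_A$, draw $\theta=\sum_\alpha n_\alpha b_\alpha$, with the $n_\alpha$ independent and uniform on $\{0,\dots,A\}$. Conditioning on all coefficients but one shows that each pair has both vectors safe with probability at most $1/(A+1)$. A union bound proves the claim.

*Step 2.* I next find a point $\theta_0$ and finitely many unit vectors $w_\alpha$ for which it is unsafe, with masses $m_\alpha\ge0$ satisfying
$$\sum_\alpha m_\alpha>\beta,\qquad\sum_\alpha m_\alpha w_\alpha w_\alpha'\preceq I/k.\tag{3}$$
If $\beta k<p$, take an orthonormal basis $f_1,\dots,f_p$ of $L$ with every $e'f_i\ne0$. Apply Step 1 to the pairs $(f_i,0)$, and give each $f_i$ mass $1/k$.

Suppose instead that $\beta k\ge p$. Let $h=\lfloor(k-p)/2\rfloor$. Since $\beta k-p<k/2-p\le h$, we can choose $s$ with
$$0\le\beta k-p<s<\min\{h,c^{-2}\}.$$
Choose the basis as before, with the further property $|e'f_1|>c\sqrt s$. Take $h$ mutually orthogonal planes in $L^\perp$, and $2M$ equally spaced unit vectors in each, where $M$ is large. Apply Step 1 to the pairs $(f_i,0)$ and to the pairs $(f_1,\sqrt s\,r)$ for all these unit vectors $r$.

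Call $r$ *bad* if $\theta_0$ is unsafe for $f_1+\sqrt s\,r$. At least one of $r$ and $-r$ is bad. Each plane then contains bad vectors $r,\tilde r$ with $|r+\tilde r|\le4/M$. This is clear if all its vectors are bad. Otherwise some bad $r$ has a neighbor that is not bad, and we let $\tilde r$ be the negative of that neighbor.

Give mass $1/k$ to each of $f_2,\dots,f_p$. For each of the $2h$ selected bad vectors $r$, give mass $(1+s)/(2hk)$ to $(f_1+\sqrt s\,r)/\sqrt{1+s}$. The total mass is $(p+s)/k$. With $z=\sum_{\text{planes}}(r+\tilde r)$, the second moment matrix is
$$\frac{\Pi_L}k+\frac s{2hk}\sum_{\text{planes}}(rr'+\tilde r\tilde r')+\frac{\sqrt s}{2hk}(f_1z'+zf_1')\preceq\left(1+\frac{2\sqrt s}M\right)\frac Ik .$$
The inequality uses $s\le h$, $z\perp f_1$, and $|z|\le4h/M$. Dividing all masses by $1+2\sqrt s/M$ gives (3) once $M$ is large enough.

*Step 3.* Let the prior set $\theta=\theta_0$. With probability $m_\alpha$, let $\eta$ be a nonzero multiple of $w_\alpha$ at which $C$ misses. The matrix $I/k-\sum_\alpha m_\alpha w_\alpha w_\alpha'$ is positive semidefinite with trace $1-\sum_\alpha m_\alpha$. Assign the remaining probability to its unit eigenvectors, using its eigenvalues as masses. This prior is finitely supported and balanced, and $C$ misses with probability above $\beta$. $\square$

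**Proof of Lemma 2.** The proof moves through the faces of $K=\{x:|a_i'x|\le1\text{ for all }i\}$, holding each constraint fixed once it binds, as in Beck and Fiala (1981). The norm is controlled by the potential
$$F_\mu(x)=|x|^2+\sum_i\mu_i\left(1-(a_i'x)^2\right),$$
which is at least $|x|^2$ on $K$.

I show by induction on $s=0,\dots,j$ that there are a set $S$ of $s$ indices, a point $x\in K$ with $|a_i'x|=1$ for $i\in S$, and weights $\mu_i\ge0$ such that
$$F_\mu(x)\le j,\qquad B:=\sum_i\mu_i(\Pi a_i)(\Pi a_i)'\preceq I,\qquad\operatorname{tr}B=j-s.\tag{4}$$
Here $\Pi$ projects onto the orthogonal complement of $\{a_i:i\in S\}$. For $s=0$, take $x=0$ and the given weights. The case $s=j$ proves the lemma.

Suppose (4) holds with $t=j-s\ge1$. Replace $x$ by a minimizer of $F_\mu$ on $K\cap(x+\operatorname{range}\Pi)$. A minimizer exists because this set is closed and $F_\mu(x)\ge|x|^2$ on it. The replacement preserves all the stated properties.

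Write $y_i=a_i'x$ and $d_i=|\Pi a_i|$. Some $d_i$ is positive, since $\operatorname{tr}B>0$. Let
$$\tau=\min_{i:\,d_i>0}\frac{1-|y_i|}{d_i},$$
and let $l$ attain the minimum. Note that $l\notin S$. Let $z=\pm\Pi a_l/d_l$, using the sign of $y_l$, or either sign if $y_l=0$. Set
$$x^+=x+\tau z,\qquad g_i=a_i'z,\qquad b=z'Bz=\sum_i\mu_ig_i^2\in[0,1].$$
For every $i$ we have $|y_i|\le1-\tau d_i$ and $|g_i|\le d_i$. Therefore
$$1-a_i'x^+\ge\tau(d_i-g_i)\ge0,\qquad1+a_i'x^+\ge\tau(d_i+g_i)\ge0.$$
Thus $x^+\in K$, and $|a_i'x^+|=1$ for $i\in S\cup\{l\}$. Multiplying the two inequalities and summing with weights $\mu_i$ gives
$$V:=\sum_i\mu_i\left(1-(a_i'x^+)^2\right)\ge\tau^2(t-b).\tag{5}$$

The function $\lambda\mapsto F_\mu(x+\lambda z)$ is a polynomial of degree at most two, with quadratic coefficient $1-b$. The points with $|\lambda|\le\tau$ lie in the set over which $x$ is a minimizer. So the linear coefficient vanishes if $\tau>0$. Whether or not $\tau>0$, it follows that
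$$F_\mu(x^+)=F_\mu(x)+\tau^2(1-b).\tag{6}$$

Let $\rho=(t-1)/(t-b)$ if $t>1$, and $\rho=0$ if $t=1$. In both cases $0\le\rho\le1$ and $(1-\rho)(t-b)=1-b$. By (5) and (6),
$$F_{\rho\mu}(x^+)=F_\mu(x^+)-(1-\rho)V\le F_\mu(x)\le j.$$
The projection associated with $S\cup\{l\}$ is $\Pi^+=\Pi-zz'$. With weights $\rho\mu$, the new matrix in (4) is $\rho\Pi^+B\Pi^+\preceq I$, and its trace is $\rho(t-b)=t-1$. This completes the induction. $\square$

**Proof of Proposition 4.** Let $w$ range over probability vectors in $\mathbb R^n$, and let $\Sigma$ range over positive semidefinite matrices of trace one. The minimax theorem gives
$$\lambda:=\min_w\lambda_{\max}\Big(\sum_iw_ia_ia_i'\Big)=\max_\Sigma\min_ia_i'\Sigma a_i .$$
If $\lambda\le1/j$, apply Lemma 2 with $\mu=jw$ for a minimizing $w$. Normalizing the resulting point gives a unit vector for which $H$ has at least $j$ elements.

If $\lambda>1/j$, take a maximizing $\Sigma$, with eigenvalues $s_m$ and orthonormal eigenvectors $f_m$. I use the random rounding of Nemirovski, Roos, and Terlaky (1999). For independent fair signs $\epsilon_m$, let
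$$x=\sum_m\epsilon_m\sqrt{s_m}\,f_m .$$
Then $|x|=1$, and $a_i'x$ is a weighted sum of independent fair signs with variance $a_i'\Sigma a_i>1/j$. Theorem 1.1 of Dvořák and Klein (2022) states that every such sum $R$ satisfies
$$\Pr\left\{R\ge\sqrt{\operatorname{Var}R}\right\}\ge3/32.$$
By symmetry, each $i$ belongs to $H$ with probability at least $3/16$. Some realization therefore gives $H$ at least $3/16$ of the total weight.

The last statement follows by taking equal weights. $\square$

**Proof of Proposition 5.** Say that $(L,e)$ *misses* a unit vector $a$ if $|e'a|>c\operatorname{dist}(a,L)$. For weights $q_i$, write $q(T)=\sum_{i\in T}q_i$. Both parts use the following claim.

*Claim.* Let $a_1,\dots,a_k\in\mathbb R^k$ be unit vectors with weights $q_i\ge0$. Let $T\subseteq\{p,\dots,k\}$ be nonempty, and let $j\ge1$ be an integer with $(j-1)c^2<1$. Then some $(L,e)$ misses $a_1,\dots,a_{p-1}$ and all $a_i$ with $i\in H$, where $H\subseteq T$ has at least $j$ elements or satisfies $q(H)\ge\frac3{16}q(T)$.

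To prove the claim, let $N$ be a subspace of dimension $p-1$ containing $a_1,\dots,a_{p-1}$. For $i\in T$, write $\Pi_{N^\perp}a_i=d_i\bar a_i$, where $d_i\ge0$ and $\bar a_i$ is a unit vector in $N^\perp$. Apply Proposition 4 to the $\bar a_i$ in $N^\perp$ to obtain $x$ and $H$. Let $L=N\oplus\operatorname{span}(x)$. If $i\in H$ and $d_i>0$, then
$$|x'a_i|\ge\frac{d_i}{\sqrt j}>c\,d_i\sqrt{\frac{j-1}j}\ge c\operatorname{dist}(a_i,L).$$
These strict inequalities persist when $x$ is replaced by a nearby unit vector $e\in L$. The other vectors to be missed lie in $N\subset L$, so they are missed whenever $e'a_i\ne0$. If $p=1$ there are no such vectors, and we take $e=x$. If $p\ge2$, we choose $e$ near $x$ and outside finitely many hyperplanes of $L$. This proves the claim.

*Part (i).* Let $a_i$ be the $i$th column of $W^{1/2}$, normalized. Under the sparse prior, $u=\pm a_i$ with probability $1/k$ for each $i$. Use equal weights and $T=\{p,\dots,k\}$.

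If $\beta k<p$, the claim with $j=1$ gives non-coverage of at least $p/k>\beta$. Otherwise let $j=\lfloor\beta k\rfloor-p+2$, and suppose $(j-1)c^2<1$. We have
$$j-1\le\beta k-p+1\le\beta(k-p+1)<\tfrac3{16}|T|,$$
so $|H|\ge j$ under either alternative in the claim. Non-coverage is then at least $(p-1+j)/k=(\lfloor\beta k\rfloor+1)/k>\beta$.

*Part (ii), Step 1.* I first show that for any unit vectors $a_1,\dots,a_k$ and any probability vector $q$, some $(L,e)$ misses vectors of total weight above $\beta$. Relabel so that $q_1\ge\dots\ge q_k$, and let $M=q_1+\dots+q_{p-1}\ge(p-1)/k$.

If $M+q_p>\beta$, apply the claim with $T=\{p\}$, $j=1$, and unit weights. This covers the case $\beta k<p$.

Otherwise $\beta k\ge p$ and $M\le\beta$. Let $T=\{p,\dots,m\}$, where $m$ is the smallest index for which $q(T)>6(\beta-M)$. Such an $m$ exists because $\beta<1/6$. By minimality,
$$kq_m\ge\sum_{i\ge m}q_i\ge1-M-6(\beta-M)\ge1-6\beta.$$
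Take $j=\lfloor(\beta k-p+1)/(1-6\beta)\rfloor+1$. The hypothesis on $c$ gives $(j-1)c^2<1$. The claim then yields a set $H$ with
$$q(H)\ge jq_m>\frac{\beta k-p+1}k\ge\beta-M\qquad\text{or}\qquad q(H)\ge\tfrac3{16}q(T)>\beta-M.$$
In both cases the missed weight exceeds $\beta$.

*Step 2.* The inequalities in Step 1 are strict. The same $(L,e)$ therefore works, with a positive margin, on a neighborhood of $(a_1,\dots,a_k,q)$. The set of all such configurations is compact, so a finite subcover gives a single $\epsilon\in(0,1)$ with the following property. For every configuration there are a pair $(L,e)$ and an index set $D$ with $q(D)>\beta+\epsilon$, such that $(L,e)$ misses every unit vector within $\epsilon$ of $\pm a_i$ for $i\in D$.

*Step 3.* Let $\eta_i=\sinh(\lambda Z_i)$, where the $Z_i$ are independent standard normal and $\lambda>0$. The density of $\eta_i$ is proportional to
$$(1+y^2)^{-1/2}\exp\left(-\frac{\operatorname{arcsinh}(y)^2}{2\lambda^2}\right),$$
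which has all the stated properties. The map $z\mapsto\log\sinh(\lambda z)$ has derivative at least $\lambda$ on $(0,\infty)$, and $|Z_i|$ has density below one. So $\log|\eta_i|$ has density at most $1/\lambda$.

Fix any $W$, and write the $i$th column of $W^{1/2}$ as $w_ia_i$, with $w_i>0$ and $|a_i|=1$. Then $W^{1/2}\eta=\sum_iw_i\eta_ia_i$. Let $i^*$ maximize $w_i|\eta_i|$, and let $q$ be the distribution of $i^*$. Put $R=2k/\epsilon$. By independence and the density bound, the probability that two of the numbers $w_i|\eta_i|$ lie within a factor $R$ of each other is at most $k^2\log R/\lambda$. Choose $\lambda$ so that this is below $\epsilon$. The choice does not depend on $W$.

Outside that event, $W^{1/2}\eta/(w_{i^*}\eta_{i^*})$ is within $k/R$ of $a_{i^*}$. Hence $u$ is within $2k/R=\epsilon$ of $\pm a_{i^*}$. The pair $(L,e)$ from Step 2 then has non-coverage of at least $q(D)-\epsilon>\beta$. Since $W$ was arbitrary, this proves (ii). $\square$
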